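# ACCELERATION-GUIDED SCHEDULES: SHARP TRANSFER RATES AND A SECOND-ORDER BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Timestep schedules for diffusion and flow models are often computed for Euler's method and then reused with other solvers. Residual-guided sampling (Anonymous, 2027) does this with the grid that minimizes the largest acceleration cost of a step, and leaves the convergence of the other solvers open. We determine what this grid can deliver. For velocity fields with $k-1$ bounded derivatives, $k\ge3$, Heun's method has error $O(N^{-2+2/k})$ on the $N$-step grid, in every dimension and with no lower bound on the acceleration. This worst-case rate is optimal among all solvers that evaluate the field at boundedly many predetermined times per step, whatever their classical order. Adams–Bashforth methods do worse. On grids with comparable step costs, which include the optimum without propagation weights, the two-step method AB2 has worst-case error $\Theta(N^{-2+4/k})$, and the $p$-step method with $2\le p<k$ has order at most $2-2p/k$. At $k=3$, AB2 is therefore slower than Euler. Finally, for exact rectified flow on two antipodal hypercube vertices and any fixed $N\ge2$, the normalized Wasserstein error of AB2 on the optimized grid tends to infinity with the dimension, while that of Euler on the same grid tends to zero.

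## 1 INTRODUCTION

Flow-based generative models turn noise into data by integrating a velocity field, at the price of one network call per evaluation. A sampler consists of an update rule and a timestep grid. Since optimizing a grid requires expensive offline computation, one would like to optimize it once and use it with every update rule.

Residual-guided sampling (Anonymous, 2027) proposes such a grid. Each step is charged its length times the integral of the mean acceleration norm over it, and a dynamic program minimizes the largest charge, weighted by a propagation factor. The charge bounds the local error of Euler's method. The grid is then passed unchanged to Heun's method, RF-Solver, and the two-step Adams–Bashforth method (AB2). The AB2 combination gives that paper's best low-budget ImageNet FID scores, but the authors note that they have no convergence result for any of these transfers.

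Classical theory does not supply one. Where the acceleration is small, the grid takes steps much longer than $1/N$, and adjacent steps can have an unbounded ratio. Bounds in terms of the largest step then say little.

We show that the transfer succeeds for two-stage methods, for a reason specific to the minimax objective. If every step costs at most $\mathcal J$, the usual bound on Euler's global error is of order $N\mathcal J$. Heun's global error is at most of order $\mathcal J^{1-1/k}$, nearly the cost of a single step. We then show that this is the limit of transfer: a solver of higher order cannot improve the exponent, and multistep extrapolation worsens it. Table 1 summarizes the rates. Section 4 exhibits a failure of AB2 for an exact rectified flow with Gaussian noise.

**Table 1:** Worst-case convergence order for fields with $k-1$ bounded derivatives, $k\ge3$. The uniform-grid column and the Euler row are classical. The Adams–Bashforth lower bounds assume a balanced grid (Section 3.1).

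| Solver | Uniform grid | Acceleration-guided grid |
|---|---|---|
| Euler | $1$ | $1$ |
| Heun, midpoint | $2$ | exactly $2-2/k$ |
| Best solver with a fixed number of predetermined evaluation times per step | $k-1$ | exactly $2-2/k$ |
| AB2 | $2$ | exactly $2-4/k$ |
| $p$-step Adams–Bashforth, $2\le p<k$ | $p$ | at most $2-2p/k$ |

## 2 RELATED WORK

Sampling grids have been optimized through stochastic objectives (Sabour et al., 2024) and trajectory geometry (Chen et al., 2024). SharpEuler derives a step density from mean acceleration and proves a guarantee for Euler (Gupta et al., 2026). Obzherin & Khrulkov (2026) add a rotation to a Gaussian flow to produce acceleration that does not affect the leading marginal error. Other recent guarantees prescribe their own grids, either geometric (Stéphanovitch, 2026) or adapted to each sample (Chen et al., 2026). We study the global error of other solvers on a grid chosen from acceleration alone.

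Equidistributing a local cost is classical in approximation theory (Birman & Solomjak, 1967; de Boor, 1973). In numerical analysis, controlling a low-order error per step while advancing with a formula of one order higher gives a global error proportional to the tolerance, provided the leading term of the controlled error does not vanish (Higham, 1991). Stuart (1997) and Lamba & Stuart (1998) study the difficulties that arise when it does vanish. The standard convergence theory of variable-step multistep methods assumes bounded step ratios (Hairer et al., 1993, Section III.5). Our upper bounds need neither assumption, and our lower bounds give the exact price of dropping them for this grid.

Our main estimate controls the relative variation of a smooth curve near zero. For real-valued functions, it follows from the higher-order Glaeser inequalities of Ghisi & Gobbino (2013). Mean acceleration requires a version for curves in $L^1$, which we prove by local polynomial approximation in the manner of Yomdin (1987). Our solver-independent lower bound uses the hidden-bump argument of Bakhvalov (1959). The added difficulty is that the grid depends on the field, so the bumps must also determine where the solver looks.

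## 3 METHOD

### 3.1 PROBLEM SETTING: ACCELERATION-GUIDED GRIDS

Let $v:\mathbb R^d\times[0,1]\to\mathbb R^d$ be a velocity field, and let $Z$ solve $\dot Z=v(Z,t)$ backward from $Z(1)\sim N(0,I_d)$. For a random vector $Y$, write $\|Y\|:=\mathbb E|Y|$. The acceleration and its *profile* are

$$a(t):=\ddot Z(t),\qquad R(t):=\|a(t)\|.$$

A grid $0=t_0<\dots<t_N=1$ has steps $I_n=[t_n,t_{n+1}]$ of length $\Delta_n$. A solver starts from $y_N=Z(1)$ and returns $y_0$. We write $Z_n=Z(t_n)$ and measure error by $\|y_0-Z_0\|$, which dominates the Wasserstein distance $W_1$ between the two laws.

Define the step cost and the *bottleneck* by

$$c(s,t):=(t-s)\int_s^tR,\qquad \mathcal J:=\max_n c(t_n,t_{n+1}).\tag{1}$$

For a propagation parameter $\lambda\ge0$, a grid is *optimal* if it minimizes

$$F:=\max_n\Lambda_n\,c(t_n,t_{n+1}),\qquad \Lambda_n:=\prod_{j<n}(1+\lambda\Delta_j)\in[1,e^\lambda],\tag{2}$$

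among grids with $N$ steps. This is objective (16) of Anonymous (2027) for the Euler residual, with the exact profile and unrestricted node locations. That paper calls the result the DPA schedule and denotes $\lambda$ by $L$.

A grid is *$\theta$-balanced*, for $0<\theta\le1$, if every step costs at least $\theta\mathcal J$. A grid that equalizes the weighted costs in (2) is $e^{-\lambda}$-balanced.

**Lemma 1** (Grid structure)**.** *Let $R$ be continuous and not identically zero, and let $N\ge2$.*

1. *Every grid satisfies $\mathcal J\ge N^{-2}(\int_0^1\sqrt R)^2$.*
2. *Optimal grids exist. They satisfy $\mathcal J\le e^\lambda N^{-2}\sup R$ and $c(t_n,t_{n+2})\ge e^{-\lambda}\mathcal J$ for $0\le n\le N-2$.*
3. *For $\lambda=0$, optimal grids are $1$-balanced. Every $\theta$-balanced grid satisfies $\mathcal J\le\theta^{-1}N^{-2}\sup R$.*

Appendix A.1 contains the proof.

For an integer $k\ge3$, let $\mathcal F_k(L)$ consist of the fields whose joint derivatives in $(z,t)$ of orders $0,\dots,k-2$ have operator norm at most $L$, and whose derivative of order $k-2$ is $L$-Lipschitz. This is what we mean by $k-1$ bounded derivatives. The case $k=3$ is the usual hypothesis for second-order convergence on a uniform grid.

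Our first theorem needs less.

**Assumption $(H_k)$.** The field is continuous and $L$-Lipschitz in the state. Almost surely, $Z^{(k-1)}$ exists and is absolutely continuous. For $2\le j\le k$ and almost every $t$, we have $\|Z^{(j)}(t)\|\le M$.

By the chain rule, every $v\in\mathcal F_k(L)$ satisfies $(H_k)$ with $M$ depending only on $k$ and $L$.

### 3.2 BOTTLENECK COST AND GLOBAL ERROR

Write $v_n=v(y_n,t_n)$. For $0<\beta\le1$, the two-stage second-order method is

$$\begin{aligned}
\widetilde y&=y_{n+1}-\beta\Delta_nv_{n+1},\\
y_n&=y_{n+1}-\Delta_n\Big[\big(1-\tfrac1{2\beta}\big)v_{n+1}+\tfrac1{2\beta}v(\widetilde y,t_{n+1}-\beta\Delta_n)\Big].
\end{aligned}\tag{3}$$

Heun's method has $\beta=1$, and the midpoint method has $\beta=1/2$. RF-Solver (Wang et al., 2025) has this form when its finite-difference offset is a fraction $\beta$ of the step.

**Theorem 2** (Transfer to two-stage methods)**.** *Assume $(H_k)$ with $k\ge3$. On every grid, method (3) satisfies*

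$$\|y_0-Z_0\|\le e^{L/\beta}\Big(\frac L2\,\mathcal J+\frac{130k^3}{\beta}\,M^{1/k}\mathcal J^{1-1/k}\Big).\tag{4}$$

*In particular, its error on optimal grids is $O(N^{-2+2/k})$, uniformly over $\mathcal F_k(L)$ and the dimension.*

The bound depends on the grid only through $\mathcal J$. Informally, a second-order step errs by its cost times the relative change of the acceleration across it. Appendix A.2 bounds the sum of these relative changes, even when the acceleration vanishes or turns rapidly. Appendix A.3 completes the proof.

Suppose further that $(H_k)$ holds for every $k$ with $M=M_0k!\rho^{-k}$, where $\rho\le1$, as for uniformly analytic trajectories. Taking $k=\max\{3,\lceil\log(M_0/\mathcal J)\rceil\}$ gives $(M/\mathcal J)^{1/k}\le ek/\rho$. The error on optimal grids is then $O(N^{-2}\log^4N)$.

### 3.3 A BARRIER FOR HIGHER-ORDER SOLVERS

A solver has *budget $s$* if it selects at most $s$ times in each step, using only the grid and the profile, and evaluates $v$ only at those times. It may use any states and combine all the results in any way. This includes Adams–Bashforth methods and $s$-stage Runge–Kutta methods with nodes in $[0,1]$.

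**Theorem 3** (Second-order barrier)**.** *Fix $\lambda\ge0$ and any dimension.*

*(a) Fix $k\ge3$, $L>0$, and $s\ge1$. There is $\kappa>0$ such that, for every sufficiently large $N$, some profile $R$ has the following property. For every optimal grid for $R$ and every solver with budget $s$, there is a field $v\in\mathcal F_k(L)$ with profile $R$ for which*

$$W_1\big(\mathrm{Law}(y_0),\mathrm{Law}(Z_0)\big)\ge\kappa N^{-2+2/k}.$$

*(b) For every consistent Runge–Kutta method, there are one polynomial field and $\kappa>0$ such that the $W_1$ error on every optimal grid is at least $\kappa N^{-2}$, for all $N\ge2$.*

Theorems 2 and 3 show that Heun's method already has the best worst-case order available on this grid. Appendix A.4 proves Theorem 3.

### 3.4 MULTISTEP VARIANTS

The $p$-step Adams–Bashforth method integrates the polynomial through the last $p$ velocities at their actual times. Its first $p-1$ steps use all velocities available. For $p=2$, this is

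$$y_n=y_{n+1}-\Delta_nv_{n+1}+\frac{\Delta_n^2}2S_{n+1},\qquad S_n:=\frac{v_{n+1}-v_n}{\Delta_n},\quad S_N:=0.\tag{5}$$

**Theorem 4** (Order loss for Adams–Bashforth methods)**.** *Fix $k\ge3$ and $L>0$.*

*(a) For every $v\in\mathcal F_k(L)$ and every grid, AB2 satisfies $\|y_0-Z_0\|\le C\mathcal J^{1-2/k}$, where $C$ depends only on $k$ and $L$. On optimal or $\theta$-balanced grids, this is $O(N^{-2+4/k})$.*

*(b) There is one field $v\in\mathcal F_k(L)$ with the following property. For $2\le p<k$ and $0<\theta\le1$, there is $\kappa>0$ such that the $p$-step method has $W_1$ error at least $\kappa N^{-2+2p/k}$ on every $\theta$-balanced grid with $N$ sufficiently large.*

At $k=3$, AB2 has order exactly $2/3$, whereas Euler has order one on the same grid. More generally, at the smoothness $k=p+1$ that gives order $p$ on a uniform grid, transfer leaves order at most $2/(p+1)$. The loss comes from estimating derivatives over short steps and extrapolating them across a long one. Appendices A.5 and A.6 contain the proofs.

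### 3.5 CONNECTIONS AND SCOPE

Anonymous (2027) estimates the profile on forward-interpolant samples, while we define it along trajectories. The two population profiles agree for exact velocity fields and for state-independent fields. This covers all our examples.

The examples in Theorems 3 and 4 have the form $v=f(t)\mathbf e_1$. After a constant is added to make $f$ negative, such a field is exact for Gaussian data under a suitable variance-preserving schedule. Indeed, set

$$\alpha(t)=\frac{\int_t^1f}{\int_0^1f},\qquad \sigma=\sqrt{1-\alpha^2},\qquad p_{\rm data}=N\Big(-\mathbf e_1\int_0^1f,\ I_d\Big).$$

The interpolant $\alpha X_0+\sigma\xi$ has constant covariance, so its population velocity is the derivative $f\mathbf e_1$ of its mean. These schedules are nonstandard, and Theorem 3 treats the solver as a black box that is not told $\alpha$. The next section uses the standard linear interpolant.

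## 4 AN EXACT RECTIFIED-FLOW EXAMPLE

We compare the effects of the solver and the schedule on a target for which everything is explicit. Let $X_0$ be uniform on $\pm(1,\dots,1)\in\mathbb R^d$. Let $v$ be the exact rectified-flow field (Liu et al., 2023) of $X_t=(1-t)X_0+t\xi$, with $\xi$ standard Gaussian. Define

$$\mathrm{err}:=W_1\big(\mathrm{Law}(y_0),\mathrm{Law}(X_0)\big)/\sqrt d.$$

Always returning zero gives $\mathrm{err}=1$.

**Theorem 5** (Divergence of AB2 under transfer)**.** *Fix $N\ge2$, $\lambda\ge0$, and $K\ge1$. For each $d$, let $\mathcal T_d$ be any $N$-step grid whose objective (2) is at most $K$ times the minimum. As $d\to\infty$:*

1. *AB2 on $\mathcal T_d$ has $\mathrm{err}\ge d^{1/2-o(1)}$.*
2. *Euler on $\mathcal T_d$ has $\mathrm{err}\to0$.*
3. *AB2 on the uniform grid has $\mathrm{err}\to1/\big(2^{N-1}(N-1)!\big)$.*

**Mechanism.** Trajectories choose a mode almost immediately and are then nearly straight. The optimized grid therefore places $N-1$ steps within $d^{-1/2+o(1)}$ of the noise endpoint and covers the rest in one step. On an event of probability $d^{-o(1)}$, a trajectory is still choosing its mode when that step begins. AB2 extrapolates the rate of this choice over the whole remaining interval. Appendix A.7 gives the proof.

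## 5 CONCLUSIONS

The minimax acceleration grid has a precise range of transfer. On $\mathcal F_k(L)$, it gives two-stage methods order $2-2/k$, and no solver with a fixed budget of predetermined evaluation times does better in the worst case. Adams–Bashforth methods lose more on balanced grids, and AB2 can diverge with the dimension on an exact two-point rectified flow. Higher-order guarantees therefore require a grid that uses more than the acceleration cost. Appendix A.8 records the limits of these conclusions.

## A APPENDIX

### A.1 PROOF OF THE GRID LEMMA

Part 1 follows by summing the Cauchy–Schwarz inequalities $\int_{I_n}\sqrt R\le\sqrt{c(t_n,t_{n+1})}$.

For part 2, temporarily allow repeated nodes, so that minima exist by compactness. Let $F_i(t)$ be the optimal objective on $[t,1]$ with $i$ steps. It is continuous in $t$, and

$$F_1(t)=c(t,1),\qquad F_{i+1}(t)=\min_{t'\in[t,1]}\max\big\{c(t,t'),\ (1+\lambda(t'-t))F_i(t')\big\}.$$

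We claim that $F_{i+1}(t)<F_i(t)$ whenever $\int_t^1R>0$. For $i=1$, take $t'<1$ close to $1$. For $i\ge2$, let $t'$ attain the minimum defining $F_i(t)$, which is positive. Then

$$(1+\lambda(t'-t))F_i(t')<F_i(t).$$

This follows from the induction hypothesis if $\int_{t'}^1R>0$, and otherwise the left side is zero. If $c(t,t')<F_i(t)$, the claim follows. If equality holds, move $t'$ slightly to the left. This strictly lowers $c(t,t')$ and preserves the displayed inequality, proving the claim.

Consequently, an optimal grid has no repeated nodes. Deleting $t_{n+1}$ does not increase any later propagation factor, but it must increase the objective. Hence $\Lambda_nc(t_n,t_{n+2})>F\ge\mathcal J$. Comparison with the uniform grid gives the upper bound on $\mathcal J$.

For part 3, let $\lambda=0$ and suppose a step of an optimal grid costs less than $\mathcal J$. Extending it slightly into a neighbor makes both costs less than $\mathcal J$. Repeating outward in both directions lowers the bottleneck, a contradiction. Finally, the shortest step of any grid costs at most $N^{-2}\sup R$, which gives the bound for balanced grids. ∎

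### A.2 RELATIVE VARIATION OF THE ACCELERATION

Assume $(H_k)$ and put $r=k-2$. We regard $a$ as a curve in $L^1(\Omega;\mathbb R^d)$, where $\Omega$ is the underlying probability space.

**Lemma 6** (Relative variation)**.** *For $0<\delta\le M$,*

$$\int_0^1\frac{\|\dot a(t)\|}{R(t)+\delta}\,dt\le32r^3(M/\delta)^{1/r}.$$

*Proof.* We first bound the length of the curve inside a ball. For $0<\eta\le M$, we claim that

$$\int_{\{R\le\eta\}}\|\dot a\|\le8r^2\eta\,(M/\eta)^{1/r}.\tag{6}$$

Divide $[0,1]$ into $\lceil(M/\eta)^{1/r}\rceil$ equal windows. On one window, let $P$ be the Taylor polynomial of $a$ of degree $r-1$ at the left endpoint. Taylor's formula gives

$$\sup\|a-P\|\le\eta,\qquad\int\|\dot a-\dot P\|\le\eta.$$

The coefficients of $P$ span a normed space of dimension at most $r$. By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (Lindenstrauss & Tzafriri, 1977). The coordinates $P_i$ of $P$ in this basis satisfy

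$$|P_i|\le\|P\|,\qquad\|\dot P\|\le\sum_i|\dot P_i|.$$

On $\{R\le\eta\}$, each $P_i$ lies in $[-2\eta,2\eta]$. A nonconstant $P_i$ takes each value at most $r-1$ times, so the integral of $|\dot P_i|$ over this set is at most $4\eta(r-1)$. The window therefore contributes at most $\eta+4r(r-1)\eta\le4r^2\eta$. There are at most $2(M/\eta)^{1/r}$ windows, which proves (6).

The set $\{R\le\delta\}$ contributes at most $8r^2(M/\delta)^{1/r}$ to the integral in the lemma. For $j\ge1$, apply (6) with $\eta=\min\{2^j\delta,M\}$ to the set $\{2^{j-1}\delta<R\le2^j\delta\}$. Since the right side of (6) is nondecreasing in $\eta$, this set contributes at most $16r^2\,2^{-j/r}(M/\delta)^{1/r}$. Finally, $\sum_{j\ge1}2^{-j/r}\le3r/2$. ∎

We now apply the lemma to a grid. If $\mathcal J=0$, then $a=0$ and the solvers under consideration are exact. Otherwise $0<\mathcal J\le M$, and we set

$$\ell:=(\mathcal J/M)^{1/k}\le1,\qquad\delta:=M\ell^r=\mathcal J/\ell^2,\qquad V(U):=\int_U\frac{\|\dot a\|}{R+\delta}.$$

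Lemma 6 gives

$$V([0,1])\le32r^3/\ell.\tag{7}$$

Call a step *short* if $\Delta_n\le\ell$, and *long* otherwise. There are fewer than $1/\ell$ long steps. Let $\bar a_n$ and $A_n$ be the means of $a$ and $R$ over $I_n$, so that $A_n\le\mathcal J/\Delta_n^2$.

Suppose an interval $U$ contains a short step $I_n$ and $V(U)\le1/2$. Because $|\dot R|\le\|\dot a\|$, the function $\log(R+\delta)$ varies by at most $1/2$ on $U$. Thus

$$\sup_U(R+\delta)\le2(A_n+\delta)\le4\mathcal J/\Delta_n^2,$$

and therefore

$$\int_U\|\dot a\|\le4\mathcal J\,V(U)/\Delta_n^2.\tag{8}$$

### A.3 PROOF OF THE TWO-STAGE ERROR BOUND

**Step 1: Local defect.** Start (3) at $Z_{n+1}$, and put $t_*=t_{n+1}-\beta\Delta_n$. The predictor satisfies

$$Z(t_*)-\widetilde y=\int_{t_*}^{t_{n+1}}(t-t_*)a(t)\,dt,$$

which has norm at most $\beta\mathcal J$. Replacing $\widetilde y$ by $Z(t_*)$ therefore changes the update by at most $L\Delta_n\mathcal J/2$ in norm.

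After this replacement, $Z_n$ minus the update equals

$$\int_{I_n}\Big[(t-t_n)-\frac{\Delta_n}{2\beta}\mathbf 1_{\{t>t_*\}}\Big]a(t)\,dt.$$

The kernel has integral zero and magnitude at most $\Delta_n/\beta$. The full local defect is thus at most

$$\frac L2\Delta_n\mathcal J+\frac{\omega_n}\beta,\qquad\omega_n:=\Delta_n\int_{I_n}\|a-\bar a_n\|.$$

**Step 2: Sum of the defects.** Every step has $\omega_n\le2\mathcal J$. Every short step also has $\omega_n\le4\mathcal JV(I_n)$. This follows from (8) when $V(I_n)\le1/2$, and from the preceding bound otherwise. By (7),

$$\sum_n\omega_n\le\frac{2\mathcal J}\ell+\frac{128r^3\mathcal J}\ell\le130k^3M^{1/k}\mathcal J^{1-1/k}.$$

**Step 3: Propagation.** Since $|1-\frac1{2\beta}|+\frac1{2\beta}\le\frac1\beta$, the update (3) has Lipschitz constant at most

$$1+L\Delta_n/\beta+L^2\Delta_n^2/2\le e^{L\Delta_n/\beta}.$$

Each defect is amplified by at most $e^{L/\beta}$. This proves (4), and Lemma 1 gives the rate on optimal grids. ∎

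### A.4 PROOF OF THE BARRIER

We use fields $v=f(t)\mathbf e_1$. For these fields,

$$R=|f'|,\qquad Z_0=Z(1)-\mathbf e_1\int_0^1f.$$

Multiplying $f$ by a positive constant does not change its optimal or balanced grids. It therefore suffices to bound the derivatives of $f$ in terms of $k$ and rescale at the end.

**Part (a).** Fix a nonzero smooth function $\psi\ge0$ supported inside $(0,1)$. Divide $[0,1/2]$ into $m$ cells of width $h=1/(2m)$. For signs $\epsilon_1,\dots,\epsilon_m$, define

$$f_\epsilon(t):=(t-\tfrac12)_+^{k-1}+\sum_{j=1}^m\epsilon_jh^{k-1}\psi(t/h-j+1).$$

The derivatives of order at most $k-1$ are bounded independently of $m$ and the signs. The summands have disjoint supports, so the profile does not depend on the signs. We may therefore fix the grid and all evaluation times before choosing them.

The part of the profile on $[1/2,1]$ forces $\mathcal J\ge\kappa_1N^{-2}$ by Lemma 1. On $[0,1/2]$, we have $R\le h^{k-2}\sup|\psi'|$. By part 2 of Lemma 1, any two consecutive steps inside $[0,1/2]$ have total length at least

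$$\big(C_1Nh^{k/2-1}\big)^{-1},$$

where $C_1$ depends only on $k$, $\lambda$, and $\psi$. Hence at most $C_1Nh^{k/2-1}+2$ steps meet $(0,1/2)$.

Choose $m=\lceil\frac12(8C_1sN)^{2/k}\rceil$. Then $sC_1Nh^{k/2-1}\le m/4$, and $2s\le m/4$ for large $N$. At least $m/2$ open cells contain no evaluation time.

Give the other cells positive signs. Give these unobserved cells either all positive or all negative signs. The solver has the same output for the two resulting fields. Their exact terminal laws are translates at distance at least

$$mh^k\int\psi=\tfrac12h^{k-1}\int\psi.$$

By the triangle inequality, one field has $W_1$ error at least $\frac14h^{k-1}\int\psi$. Since $h\asymp N^{-2/k}$, this proves (a).

**Part (b).** On state-independent fields, a Runge–Kutta method is a quadrature rule. Let $p\ge1$ be the least degree that this rule does not integrate exactly. Such a degree exists, because the rule fails on a squared polynomial vanishing at its nodes.

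Take $f(t)=t^p$. The signed error on step $n$ is $\gamma\Delta_n^{p+1}$ for one constant $\gamma\ne0$. Moreover,

$$\Delta_0^{p+1}+\Delta_1^{p+1}\ge2^{-p}t_2^{p+1}=2^{-p}c(t_0,t_2)\ge2^{-p}e^{-\lambda}\mathcal J.$$

The output is a translate of the exact sample, so its $W_1$ error equals the absolute quadrature error. Lemma 1 finishes the proof. ∎

### A.5 PROOF OF THE AB2 UPPER BOUND

We use the notation of Appendix A.2. Constants $C$ depend only on $k$ and $L$. Set $A_N=\Delta_N=0$ and $\bar a_N=0$. For $n<N$, define

$$s_n:=\min\{\Delta_n,\ell\},\qquad B_n:=\mathcal J/s_n^2.$$

Then $\Delta_n^2B_n=\mathcal J$ on short steps and $\Delta_n^2B_n=\delta\Delta_n^2$ on long steps.

**Step 1: Acceleration on preceding steps.** We claim that

$$A_j\le C(1+j-n)^rB_n\qquad(n\le j<N).\tag{9}$$

If $\Delta_j\ge s_n$, then $A_j\le B_n$ directly. Otherwise, take the largest $i\in[n,j)$ with $\Delta_i\ge s_n$. Let $U$ be the rightmost subinterval of $I_i$ of length $s_n$. The mean of $R$ on $U$ is at most $B_n$, and $I_j$ lies within distance $(j-i)s_n$ of $U$.

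Let $P$ be the Taylor polynomial of $a$ of degree $r-1$ at the left endpoint of $U$. Since $Ms_n^r\le\delta\le B_n$, the mean of $\|P\|$ on $U$ is at most $2B_n$. Apply equivalence of norms on scalar polynomials to each norm-one linear functional of $P$. After rescaling $U$, this gives

$$\|P\|\le C(1+j-i)^{r-1}B_n\quad\text{on }I_j.$$

The Taylor remainder there is at most $(1+j-i)^rMs_n^r$. This proves (9).

**Step 2: Local defects.** With exact inputs, $Z_n$ minus the update (5) is

$$\tau_n=\int_{I_n}(t-t_n)\big(a(t)-\bar a_{n+1}\big)\,dt.$$

Consequently,

$$\|\tau_n\|\le\Delta_n^2(A_n+A_{n+1})\le C\Delta_n^2B_n.\tag{10}$$

The long steps contribute at most $C\delta$ in total. The initial Euler step contributes at most $\mathcal J$.

For any other short step, put $U=I_n\cup I_{n+1}$. Using (8) if $V(U)\le1/2$, and (10) otherwise, we obtain $\|\tau_n\|\le C\mathcal JV(U)$. Now (7) and $\mathcal J\le\mathcal J/\ell\le\delta$ give

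$$\sum_n\|\tau_n\|\le C\delta.\tag{11}$$

**Step 3: Stability without bounded step ratios.** Define

$$e_n:=y_n-Z_n,\qquad G(e,t):=v(Z(t)+e,t)-v(Z(t),t),\qquad G_n:=G(e_n,t_n).$$

Put $q_n=(G_{n+1}-G_n)/\Delta_n$ for $n<N$, and $q_N=0$. Subtracting the exact and numerical updates gives

$$e_n=e_{n+1}-\Delta_nG_{n+1}+\tfrac12\Delta_n^2q_{n+1}-\tau_n.\tag{12}$$

The map $G$ is $L$-Lipschitz in $e$ and vanishes at $e=0$. Since $Dv$ is $L$-Lipschitz and $|\dot Z|\le L$, we also have $|\partial_tG|\le L(1+L)|e|$. Hence

$$|G_{n+1}-G_n|\le L|e_{n+1}-e_n|+C\Delta_n|e_{n+1}|.$$

Substituting (12) and using (10),

$$\|q_n\|\le C\|e_{n+1}\|+\tfrac L2\Delta_n\|q_{n+1}\|+L\Delta_n(A_n+A_{n+1}).$$

Let $E_n=\max_{j\ge n}\|e_j\|$. The product of the lengths of $m$ distinct steps is at most $1/m!$, because their sum is at most one. Iterating the last inequality and applying (9) therefore yields

$$\begin{aligned}
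\|q_{n+1}\|&\le C\sum_{m\ge0}\frac{(L/2)^m}{m!}\Big(E_{n+1}+(m+3)^r\Delta_{n+1}B_n\Big)\\
&\le C\big(E_{n+1}+\Delta_{n+1}B_n\big).
\end{aligned}$$

Returning to (12),

$$E_n\le(1+C\Delta_n)E_{n+1}+C\Delta_n^2B_n\Delta_{n+1}+\|\tau_n\|.$$

Splitting into short and long steps gives $\sum_n\Delta_n^2B_n\Delta_{n+1}\le\mathcal J+\delta\le2\delta$. With (11) and $E_N=0$, we conclude that

$$E_0\le C\delta=CM^{2/k}\mathcal J^{1-2/k}.$$

Lemma 1 gives the stated rates. ∎

### A.6 PROOF OF THE ADAMS–BASHFORTH LOWER BOUND

Take $v=f(t)\mathbf e_1$ with $f(t)=(t-\frac12)_+^{k-1}$, rescaling at the end as in Appendix A.4. Constants may depend on $k$, $p$, and $\theta$. On a $\theta$-balanced grid, Lemma 1 gives $\mathcal J\asymp N^{-2}$.

**Step 1: The last nodes.** Every step has positive cost, so $x_j:=t_j-\frac12>0$ for $j\ge1$. Since $c(s,t)=(t-s)(f(t)-f(s))$, we have

$$\tfrac12x_1^{k-1}\le\mathcal J,\qquad(x_{j+1}-x_j)^k\le\mathcal J,\qquad\theta\mathcal J\le c(t_1,t_2)\le x_2^k.$$

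For $p\ge2$, it follows that $x_p\asymp\mathcal J^{1/k}$.

**Step 2: No cancellation.** Let $P_n$ be the interpolant used on $I_n$. The signed global error is $\sum_n\int_{I_n}(f-P_n)$. After the startup steps,

$$f(t)-P_n(t)=f[t,t_{n+1},\dots,t_{n+p}]\prod_{i=1}^p(t-t_{n+i}).$$

Because $p\le k-1$, the function $f^{(p-1)}$ is absolutely continuous and nondecreasing. The divided difference is therefore nonnegative. Thus $(-1)^p(f-P_n)\ge0$ throughout all these steps.

Convexity gives $c(s,t)\ge4^{1-k}(t-s)^2$ for $t\ge3/4$. For large $N$, each startup step consequently has length $O(\sqrt{\mathcal J})$. By the interpolation remainder formula, their total error is $O(\mathcal J)$.

**Step 3: The final step.** Newton's formula gives

$$P_0(t)=\sum_{j=1}^pf[t_1,\dots,t_j]\prod_{i<j}(t-t_i).$$

Here $f[t_1,\dots,t_j]$ is the sum of all monomials of degree $k-j$ in $x_1,\dots,x_j$. It lies between $x_j^{k-j}$ and $Cx_j^{k-j}$.

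For $t\in[0,1/4]$, we have $f(t)=0$ and $|t-t_i|\in[1/4,1]$. Hence, for large $N$,

$$|f(t)-P_0(t)|\ge4^{1-p}x_p^{k-p}-Cx_p^{k-p+1}\ge\kappa\mathcal J^{1-p/k}.$$

By Step 2, the absolute global error is at least $\frac\kappa4\mathcal J^{1-p/k}-O(\mathcal J)$. The output is a translate of the exact sample, so this is also a lower bound in $W_1$. ∎

### A.7 PROOF FOR THE RECTIFIED-FLOW EXAMPLE

Put $D=\sqrt d$. Orthogonally to the data line, the velocity is $z/t$. Trajectories in these directions are straight and end at zero, and both solvers follow them exactly. We may therefore work on the line, with data $\pm D$ and initial value $\xi\sim N(0,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Step 1: The exact profile.** Define

$$\mu=\frac{D(1-t)}t,\qquad x=\frac zt,\qquad g=\tanh(\mu x).$$

The posterior mean is $Dg$, so $v=x-Dg/t$. Along a trajectory,

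$$\frac{dx}{d\mu}=g,\qquad a=-\frac Dt\,\dot g.$$

In particular, $|g|$ increases with $\mu$. The law of $x$ is the equal mixture of $N(\pm\mu,1)$, whence

$$\mathbb E|g|=\tfrac12\int|\varphi(x-\mu)-\varphi(x+\mu)|\,dx=2\Phi(\mu)-1.$$

It follows that $R(t)=2D^2\varphi(\mu)/t^3$. A step between parameters $\mu'<\mu\le\infty$ has cost

$$c=\frac{D(\mu-\mu')}{(D+\mu)(D+\mu')}\cdot2\int_{\mu'}^\mu(D+u)\varphi(u)\,du.$$

We need two consequences:

$$c\le2\min\{\mu,D\}\,e^{-\mu'^2/2},\qquad\min\{\mu,D\}\le(2+21c)\,e^{\mu'^2}.\tag{13}$$

For the first, the step length is at most $\min\{\mu,D\}/D$, and twice the integral is at most $2De^{-\mu'^2/2}$.

The second is immediate if $\mu'>D$ or $\mu<\mu'+1$, since $u+1\le2e^{u^2}$. Otherwise, the step length is at least $\min\{\mu-\mu',D\}/(6D)$. Twice the integral is at least $2D\varphi(\mu'+1)\ge2De^{-\mu'^2}/7$. Thus $\min\{\mu-\mu',D\}\le21ce^{\mu'^2}$, which suffices.

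**Step 2: Location of the last evaluation.** Write $\mu_n=\mu(t_n)$ for the grid $\mathcal T_d$, and put $\bar\mu=\mu_1$. We prove that

$$\bar\mu\to\infty,\qquad\bar\mu=D^{o(1)}.\tag{14}$$

With $K'=Ke^\lambda$, the bottleneck $\mathcal J$ is at most $K'$ times that of any other $N$-step grid. Refining the grid with parameters $0,\sqrt{2\log D},\infty$ and using (13) gives $\mathcal J=O(\sqrt{\log D})$.

Set $A=2+21\mathcal J$. Applying (13) to the last step gives $D\le Ae^{\bar\mu^2}$, so $\bar\mu\to\infty$.

Define $u_0=0$ and $u_{j+1}=Ae^{u_j^2}$. Induction with (13) gives $\min\{\mu_{N-j},D\}\le u_j$. In particular, $u_N\ge D$. Since $N$ is fixed, this forces $\mathcal J\to\infty$.

Suppose that $\bar\mu\ge D^\epsilon$ along a sequence of dimensions, for some $0<\epsilon<1$. Then $u_{N-1}\ge D^\epsilon$. Set

$$b=\frac{\mathcal J}{4K'},\qquad w_0=0,\qquad w_{j+1}=be^{w_j^2/2},\qquad q=\max\{2,1/\epsilon\}.$$

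For large $D$, we have $b\ge1$, so the sequence $w_j$ increases. We claim that $w_{j+1}\ge u_j^q$ for $j\ge1$. For $j=1$, this reads $be^{b^2/2}\ge A^q$, which holds because $A=2+84K'b$ and $b\to\infty$. For the induction step, use $u_j\ge A\to\infty$ to obtain

$$w_{j+2}\ge e^{u_j^4/2}\ge e^{2qu_j^2}\ge u_{j+1}^q.$$

Therefore $w_N\ge D$. By (13), every step of the grid with parameters $w_0,\dots,w_{N-1},\infty$ costs at most $2b=\mathcal J/(2K')$. This contradicts near-optimality and proves (14).

**Step 3: The numerical recurrence.** For $n\ge1$, let $x_n=y_n/t_n$ and $g_n=\tanh(\mu_nx_n)$. Then $y_n=t_nv_n+Dg_n$. For $1\le n<N$, put $h_n=\mu_n-\mu_{n+1}=D\Delta_n/(t_nt_{n+1})$. Substitution in (5) gives

$$\begin{aligned}
x_n&=x_{n+1}+h_ng_{n+1}+\frac{\Delta_n^2}{2t_n}S_{n+1},\\
t_n\Delta_nS_n&=D(g_n-g_{n+1})-\frac{\Delta_n^2}2S_{n+1},\\
y_0&=Dg_1+\frac{t_1^2}2S_1.
\end{aligned}\tag{15}$$

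**Step 4: Divergence of AB2.** For large $D$, (14) gives $\bar\mu\ge1$ and $t_n\ge1/2$ for $n\ge1$. With $T_n=S_n/D^2$, the first two identities become

$$\begin{aligned}
x_n&=x_{n+1}+h_ng_{n+1}+\tfrac12h_n^2t_nt_{n+1}^2T_{n+1},\\
t_n^2t_{n+1}h_nT_n&=g_n-g_{n+1}-\frac{(h_nt_nt_{n+1})^2}{2D}T_{n+1}.
\end{aligned}\tag{16}$$

Let $H_n=(40\bar\mu^2)^{N-n}$ and $\xi_*=1/(\bar\mu H_0)=D^{-o(1)}$. For large $D$, we have $\bar\mu H_0\le0.4D$. Fix $0<\xi\le\xi_*$. We prove by downward induction that

$$\xi\le x_n\le H_n\xi,\qquad0\le T_n\le H_n\xi,\qquad T_n\ge\xi/5\ \text{ if }n<N.$$

This holds at $n=N$. Suppose it holds at $n+1$, and write $H=H_{n+1}$. Using $h_n\le\bar\mu$ and $0\le g_{n+1}\le\bar\mu H\xi$ in (16), we get

$$0\le x_n-x_{n+1}\le2h_n\bar\mu H\xi,\qquad x_n\le3\bar\mu^2H\xi.$$

Since $\mu_nx_n-\mu_{n+1}x_{n+1}=h_nx_n+\mu_{n+1}(x_n-x_{n+1})$, it follows that

$$h_n\xi\le\mu_nx_n-\mu_{n+1}x_{n+1}\le5h_n\bar\mu^2H\xi.$$

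Both arguments of $\tanh$ lie in $[0,1]$, where its derivative lies in $[0.4,1]$. The subtracted term in (16) lies between $0$ and $h_n\bar\mu H_0\xi/(2D)\le0.2h_n\xi$. As $1/8\le t_n^2t_{n+1}\le1$, we obtain

$$\xi/5\le T_n\le40\bar\mu^2H\xi,$$

which completes the induction.

The last identity in (15) now gives $y_0\ge D^2\xi/40$. Consequently,

$$\mathbb E|y_0|\ge\frac{D^2}{40}\int_0^{\xi_*}\xi\varphi(\xi)\,d\xi=D^{2-o(1)}.$$

Since $W_1\ge\mathbb E|y_0|-D$, part 1 follows.

**Step 5: The two comparisons.** Euler's method satisfies $x_n=x_{n+1}+h_ng_{n+1}$ and $y_0=Dg_1$. It preserves the sign of $\xi$, and $|x_1|\ge|\xi|$. Coupling the output with $D\operatorname{sign}\xi$ gives

$$\mathrm{err}\le\mathbb E\big[1-\tanh(\bar\mu|\xi|)\big]\to0.$$

This proves part 2.

For AB2 on the uniform grid, set $U_n=S_n/(2DN^2)$. Then (15) becomes

$$\begin{aligned}
x_n&=x_{n+1}+\frac{DN}n\Big(\frac{g_{n+1}}{n+1}+U_{n+1}\Big),\\
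2nU_n&=g_n-g_{n+1}-U_{n+1},\\
y_0/D&=g_1+U_1,
\end{aligned}$$

with $g_N=U_N=0$. Fix $\xi>0$ and let $D\to\infty$. Then $x_{N-1}=\xi$, $g_{N-1}\to1$, and $U_{N-1}\to1/(2(N-1))$.

Inductively, $|\lim U_{n+1}|\le1/(2(n+1))$ makes the next increment of $x$ positive and of order $D$. Thus $g_n\to1$ and $\lim U_n=-\lim U_{n+1}/(2n)$. Therefore

$$\frac{y_0}D\longrightarrow1+\frac{(-1)^N}{2^{N-1}(N-1)!}.$$

The recurrence is odd in $\xi$, and $|U_n|\le2$ for every initial value. Dominated convergence proves part 3. ∎

### A.8 LIMITATIONS

**Objective.** We analyze the population acceleration profile. We do not analyze its estimation error, the learned-head residual schedule, or the structured predictor. The upper bounds hold on every grid in terms of its true bottleneck. Theorem 3 covers exact minimizers for every $\lambda$, and Theorem 5 covers approximate minimizers for every $\lambda$. Theorem 4(b) requires balance, which we prove for exact minimizers only when $\lambda=0$.

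**Rates.** The orders are worst-case statements about discretization error, so they do not contradict the gains reported on trained image models. The field in Theorem 3(a) depends on $N$, and randomized or state-dependent evaluation times are outside its scope. We prove no matching upper bound for Adams–Bashforth methods with $p\ge3$. The field in Theorem 5 is singular at $t=0$ and lies outside $\mathcal F_k(L)$. Its divergence is in $W_1$, and we do not claim that a typical sample diverges.

**Safeguards.** Merging an optimized grid with the uniform grid at most doubles the number of steps, does not increase the bottleneck, and restores the classical order of a one-step method. Adding a floor to the profile is a related standard precaution (Huang & Russell, 2011; Gupta et al., 2026). Theorem 3 shows that some such modification is necessary for a uniform guarantee beyond order $2-2/k$.
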